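\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Coupling Checkpoints with Centroids:\\ Variance Reduction beyond the $\sqrt{n/\epsilon}$ Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a variance reduction method for composite general convex problems whose smooth part is the average of $n$ convex $L$-smooth functions. Let $R_p$ be the $\ell_p$ distance from the initial point to a solution. The best known complexity is $\cO(n\log\log n+\sqrt{nLR_2^2/\epsilon})$, and the single-loop method of Liu, Guo and Han attains it up to logarithmic factors. Under the same convexity and smoothness assumptions, our method has expected complexity
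\[
\cO\Big(n\log\log n+\min_{1\le p\le 2} n^{\frac{2}{p+2}}\big(LR_p^2/\epsilon\big)^{\frac{p}{p+2}}\Big).
\]
The hidden constant is absolute, and the method is given none of $\epsilon$, $p$ and $R_p$. The choice $p=2$ recovers the known bound. The choice $p=1$ replaces $n^{1/2}\epsilon^{-1/2}$ by $n^{2/3}\epsilon^{-1/3}$ in every dimension, and it applies in particular to $\ell_1$-regularized logistic regression. We prove that for every $p$ the second term is optimal among all randomized methods, and that no orthogonally equivariant method obtains the improvement. The main tool is a shuffled variance-reduced pass that produces an exact affine minorant of the objective from $\cO(n)$ oracle calls. The results concern oracle complexity: between passes the method computes the centroid of a log-concave distribution.
\end{abstract}

\noindent\textbf{Keywords:} finite-sum optimization, variance reduction, acceleration, oracle complexity

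\noindent\textbf{Mathematics Subject Classification:} 90C15, 90C25, 90C60, 68Q25

\section{Introduction}

This paper studies how many component gradients are needed to solve
\begin{equation}\label{problem}
\min_{x\in\R^d}F(x):=f(x)+l(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x).
\end{equation}
Each $f_i$ is convex and $L$-smooth in the Euclidean norm, and $l$ is a convex regularizer handled through its proximal operator. We write $R_p$ for the $\ell_p$ distance between the initial point and a solution. Often the purpose of $l$ is to make the solution nearly sparse. In that case $R_1$, and not only $R_2$, is bounded independently of $d$.

FISTA \cite{fista} evaluates all components in each iteration and has complexity $\cO(n+n\sqrt{LR_2^2/\epsilon})$. Variance reduction (VR) methods such as SVRG \cite{svrg} evaluate the full gradient only at a checkpoint, and use it to correct sampled gradients elsewhere. Katyusha \cite{katyusha} accelerates this scheme by pulling the query point towards the checkpoint. Varag \cite{varag} reaches $\cO(n\log n+\sqrt{nLR_2^2/\epsilon})$. VRADA \cite{vrada} and RECAPP \cite{recapp} reach
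\begin{equation}\label{known}
\cO\Big(n\log\log n+\sqrt{nLR_2^2/\epsilon}\Big),
\end{equation}
which to our knowledge remains the best dimension-free bound (see the recent account in \cite{zhang}).

Liu, Guo and Han \cite{lgh} showed that an outer loop is not needed to come close to \eqref{known}. They derive the probability of a checkpoint update from the momentum sequence. With the strongest acceleration and mini-batches of size about $\sqrt n$, their Theorem~2 gives the expected complexity $\cO((n+\sqrt{n/\epsilon})\min\{\log n,\log(1/\epsilon)\})$, where the dependence on $L$ and the initial point is suppressed.

All these VR bounds contain the term $\sqrt{n/\epsilon}$, which matches the lower bound of Woodworth and Srebro \cite{ws}. That lower bound, however, hides the solution in a random direction of a space of high dimension, so that $R_1$ is much larger than $R_2$. It does not determine the complexity when $R_p$ is bounded for some $p<2$.

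For a single function, the corresponding question was posed by Guzm\'an \cite{guzman} and answered in 2026. Ouyang \cite{ouyang} obtained the rate $\cO(1/T^3)$ for quadratics on the $\ell_1$ ball. Bullins, Guzm\'an, Mart\'inez-Rubio and Molina obtained nearly optimal rates on $\ell_p$ balls for Lipschitz \cite{bullins} and for smooth \cite{mr} convex functions, by controlling the movement of a point selected from nested convex sets; see also \cite{loginov}. Used with full gradients, the rate of \cite{mr} costs $\widetilde\cO(n(LR_1^2/\epsilon)^{1/3})$ component gradients when $p=1$. Even for $R_1=R_2$ this beats \eqref{known} only when $\epsilon$ is below about $LR_1^2/n^3$.

Such methods discard parts of the space, so they need cuts that are valid. The lower model built by SVRG with independent samples is valid only in expectation. Solving each proximal subproblem to high accuracy, as in Catalyst \cite{catalyst}, would supply valid cuts, but at a logarithmic cost per cut. We show that a constant number of passes per cut is enough. Our contributions are the following.
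\begin{itemize}
\item We prove that one SVRG pass in random order yields an exact affine minorant of $F$. With probability at least $1/2$ this minorant satisfies the inequality needed for acceleration (Lemma~\ref{lem:good}).
\item We obtain the complexity $\cO(n\log\log n+n^{2/(p+2)}(LR_p^2/\epsilon)^{p/(p+2)})$ for all $p\in[1,2]$ and all $\epsilon$ at once, with $L$ as the only parameter (Theorem~\ref{thm:comp}). In order this is never worse than \eqref{known} or the bound of \cite{lgh}, and for $p<2$ the exponent of $1/\epsilon$ is smaller.
\item We prove that the second term is optimal for randomized methods with unrestricted queries (Theorem~\ref{thm:lower}). It follows that the methods of \cite{lgh,vrada,recapp} need $\Omega(\sqrt{nLR_1^2/\epsilon})$ calls even when the solution has one nonzero entry (Corollary~\ref{cor:sep}).
\end{itemize}
The improvement is in the number of oracle calls. Unlike the method of \cite{lgh}, ours works in epochs, uses function values, and does substantial computation between epochs. Its constants are large, and we report no experiments.

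Section~\ref{sec:not} fixes the setting and Section~\ref{sec:alg} describes the method. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Notations and Assumptions}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $[n]=\{1,\dots,n\}$. One call of the incremental first-order oracle (IFO) \cite{ab} returns $(f_i(x),\nabla f_i(x))$ for a chosen pair $(i,x)$. A random point $x$ is $\epsilon$-accurate if $\E F(x)-\min F\le\epsilon$. We assume the following.

\medskip
\noindent\textbf{A1} Problem \eqref{problem} has a solution $x^*$.

\noindent\textbf{A2} Each $f_i:\R^d\to\R$ has an $L$-Lipschitz gradient with respect to $\|\cdot\|$.

\noindent\textbf{A3} Each $f_i$ is convex.

\noindent\textbf{A4} The function $l$ is proper, closed and convex, and its values and proximal operator are available.
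\medskip

After a translation the initial point is $0$, so that $R_p=\|x^*\|_p$. Put $D_i(u,v)=f_i(u)-f_i(v)-\ip{\nabla f_i(v)}{u-v}$ and $D=\frac1n\sum_iD_i$. It is standard \cite{nesterov} that
\begin{equation}\label{breg}
\frac1{2L}\|\nabla f_i(u)-\nabla f_i(v)\|^2\le D_i(u,v)\le\frac L2\|u-v\|^2,
\end{equation}
and that $u\mapsto u-\eta\nabla f_i(u)$ is nonexpansive for $0\le\eta\le2/L$.

Our guarantees use the interpolation norms
\[
\|u\|_{(k)}=\min_{a+b=u}\Big\{\|a\|+\frac{\|b\|_1}{\sqrt k}\Big\},\qquad k=1,2,\dots
\]
They are nonincreasing in $k$, and
\begin{equation}\label{norms}
\|u\|_{(1)}=\|u\|,\qquad \|u\|_{(k)}\le\sqrt2\,\|u\|_{(2k)},\qquad \|u\|_{(k)}\le2k^{\frac12-\frac1p}\|u\|_p\quad(1\le p\le2).
\end{equation}
For the last inequality, let $b$ consist of the $\min\{k,d\}$ entries of $u$ that are largest in absolute value. Then $\|b\|_1\le k^{1-1/p}\|u\|_p$. The entries of $a=u-b$ are at most $k^{-1/p}\|u\|_p$ in absolute value, so $\|a\|^2\le k^{1-2/p}\|u\|_p^2$.

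Finally, $\mu_\rho$ is the Laplace distribution on $\R^d$, with density $(2\rho)^{-d}e^{-\|u\|_1/\rho}$.

\section{The Centroid Acceleration Framework}\label{sec:alg}

Throughout we set
\[
\Lambda=\frac{n}{2^{17}L},\qquad \beta_k=\frac{2^{16}}{\Lambda k^2}.
\]
The basic step, which we call a sweep, is Algorithm~\ref{alg:sweep}. It is one pass of proximal SVRG on the function $F+\|\cdot-x\|^2/(2\lambda)$. As in \cite{recapp}, the pass starts at the proximal center $x$ and uses a different point $w$ as its checkpoint. The indices are sampled without replacement.

\begin{algorithm}[h]
\caption{$\mathrm{Sweep}(x,w,\lambda)$}\label{alg:sweep}
\begin{algorithmic}
\STATE Set $\eta=64\lambda/n$ and $u_1=x$, compute $\nabla f(w)$, and draw a uniform permutation $\pi$ of $[n]$
\FOR{$t=1,\dots,n$}
\STATE $\tilde g_t=\nabla f_{\pi(t)}(u_t)-\nabla f_{\pi(t)}(w)+\nabla f(w)$
\STATE $u_{t+1}=\arg\min_u\{\frac1{2\eta}\|u-u_t\|^2+\ip{\tilde g_t}{u}+l(u)+\frac1{2\lambda}\|u-x\|^2\}$
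\STATE $s_t=(u_t-u_{t+1})/\eta-\tilde g_t-(u_{t+1}-x)/\lambda$
\ENDFOR
\RETURN $y=\frac1n\sum_{t=1}^nu_{t+1}$ and the affine function
\STATE \quad $m(u)=\frac1n\sum_{t=1}^n\big[f_{\pi(t)}(u_t)+\ip{\nabla f_{\pi(t)}(u_t)}{u-u_t}+l(u_{t+1})+\ip{s_t}{u-u_{t+1}}\big]$
\end{algorithmic}
\end{algorithm}

A sweep and the evaluation of $F(y)$ cost at most $4n$ IFO calls together. We have $s_t\in\partial l(u_{t+1})$, and every component occurs exactly once. Hence $m\le F$ for every permutation. The corrections $\nabla f(w)-\nabla f_{\pi(t)}(w)$ sum to zero, so the slope of $m$, always denoted by $g$, is
\begin{equation}\label{slope}
g=\frac1n\sum_{t=1}^n(\tilde g_t+s_t)=\frac{x-y}{\lambda}+\frac{x-u_{n+1}}{64\lambda}.
\end{equation}

The full method is Algorithm~\ref{alg:main}. It keeps a checkpoint $w$ and a lower model $M\le F$, which is a maximum of affine functions. We say that a point $y$ and an affine function $m\le F$ form a \emph{$\lambda$-certificate} if
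\begin{equation}\label{cert}
F(y)+\frac{\|y\|^2}{4\lambda}\le\min_u\Big\{m(u)+\frac{\|u\|^2}{2\lambda}\Big\}=m(0)-\frac\lambda2\|g\|^2.
\end{equation}
A warm-up raises $\lambda$ from $1/(2L)$ to the order of $n/L$ by the square-root recursion familiar from \cite{vrada,recapp}. After that, progress is measured by the convex sets
\[
U_k=\{u:\ M(u)+\beta_k\|u\|_{(k)}^2<F(w)\},
\]
formed with the current $M$ and $w$. They grow with $k$, and they shrink as the main loop proceeds. Once $U_k$ is empty, we know that $F(w)\le F(u)+\beta_k\|u\|_{(k)}^2$ for all $u$. The sweeps of the main loop made with a given value of $k$ form \emph{stage $k$}.

\begin{algorithm}[h]
\caption{The variance-reduced centroid method}\label{alg:main}
\begin{algorithmic}
\STATE $\lambda=1/(2L)$, \ $w=\arg\min_u\{\ip{\nabla f(0)}{u}+l(u)+\frac1{2\lambda}\|u\|^2\}$
\STATE $M(u)=f(0)+\ip{\nabla f(0)}{w}+l(w)-\ip{w}{u-w}/\lambda$
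\WHILE{$\lambda<\Lambda/4$ (warm-up)}
\STATE $\lambda'=\sqrt{\lambda\Lambda}$, \ $(y,m)=\mathrm{Sweep}(0,w,\lambda')$
\STATE If $(y,m)$ is a $\lambda'$-certificate, set $(w,M,\lambda)=(y,m,\lambda')$
\ENDWHILE
\STATE $k=1$
\LOOP
\IF{$U_k=\emptyset$}
\STATE Let $k$ be the least power of two with $U_k\ne\emptyset$; if there is none, return $w$
\STATE $r=\inf_{u\in U_k}\|u\|_{(k)}$, \ $\delta=\beta_kr^2$, \ $\rho=32r/\sqrt k$, \ $K=\R^d$
\ENDIF
\STATE Let $z$ be the mean of $\mu_\rho$ conditioned on $K$
\STATE $x=(1-1/k)w+z/k$, \ $(y,m)=\mathrm{Sweep}(x,w,\Lambda)$
\STATE If $m(z)-8\rho\|g\|\ge F(w)-\delta$, make a cut: $K=K\cap\{u:\ip{g}{u-z}\le0\}$
\STATE Set $M=\max\{M,m\}$; if $F(y)<F(w)$, set $w=y$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The point $x$ couples the checkpoint with a momentum point $z$, as in accelerated VR methods. In those methods $z$ takes a gradient step. Here it follows the center-of-gravity rule \cite{levin,newman}, with the Laplace distribution in place of volume. This distribution distinguishes the coordinate directions, and it is the source of the gain for $p<2$. Combining momentum with a lower model and a shrinking search region is in the spirit of accelerated level methods \cite{lan,mr}. The scale $\rho$ is read from the lower model, so no bound on $x^*$ has to be supplied. Testing whether $U_k$ is empty and computing $r$ are explicit convex programs. Neither they nor the centroid require IFO calls.

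\section{Main Results and Related Discussions}\label{sec:main}

Assumptions A1--A4 are in force throughout. The first lemma contains all the probabilistic information that we need about a sweep.

\begin{lemma}\label{lem:good}
Fix $w$ with $F(w)<\infty$.
\begin{enumerate}
\item[(a)] Suppose that $w$ belongs to a $\lambda_0$-certificate with $\lambda_0\le\Lambda/4$, and let $\lambda=\sqrt{\lambda_0\Lambda}$. Then $\mathrm{Sweep}(0,w,\lambda)$ returns a $\lambda$-certificate with probability at least $1/2$.
\item[(b)] Fix $z\in\R^d$ and $\tau\in(0,1/2]$. With probability at least $1/2$, the output of $\mathrm{Sweep}((1-\tau)w+\tau z,w,\Lambda)$ satisfies
\begin{equation}\label{descent}
F(y)\le(1-\tau)F(w)+\tau m(z)-\frac\Lambda2\|g\|^2.
\end{equation}
\end{enumerate}
\end{lemma}

Inequality \eqref{descent} is what one exact gradient step gives for a function with smoothness constant $1/\Lambda=\cO(L/n)$. We call a warm-up sweep \emph{good} if it is accepted, and a sweep of stage $k$ good if it satisfies \eqref{descent} with $\tau=1/k$. A sweep that is not good does no harm, since its minorant is still valid. The next lemma holds for every outcome of the permutations.

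\begin{lemma}\label{lem:stage}
Algorithm~\ref{alg:main} is well defined: $r>0$ in each stage, and $\mu_\rho(K)>0$ whenever $z$ is computed. If the algorithm returns, then $w$ is a solution. The warm-up contains at most $\log_2\log_2(n+2)$ good sweeps, and stage $k$ contains at most $2^{15}k$ good sweeps.
\end{lemma}

Together the two lemmas give the convergence rate.

\begin{theorem}\label{thm:conv}
Let $k$ be a power of two. Let $T_k$ be the number of sweeps made until the warm-up has ended and $U_k=\emptyset$. From that moment on the checkpoint satisfies
\begin{equation}\label{rate}
F(w)-F(u)\le\frac{2^{33}L}{nk^2}\,\|u\|_{(k)}^2\qquad\text{for all }u\in\R^d.
\end{equation}
With $G_k=\log_2\log_2(n+2)+2^{16}k$, we have $\E T_k\le2G_k$ and $\Pb(T_k\ge J)\le2^{G_k}(3/4)^J$ for every integer $J\ge1$.
\end{theorem}

Thus the accuracy is guaranteed surely, and only the cost is random. The Euclidean theory gives \eqref{rate} with $\|u\|$ on the right. The norm $\|u\|_{(k)}$ is never larger, and it is at most $\|u\|_1/\sqrt k$.

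Let $C_{\rm comp}$ be the number of IFO calls after which all checkpoints satisfy $F(w)-F(x^*)\le\epsilon$. Our main result bounds its expectation.

\begin{theorem}\label{thm:comp}
For $\epsilon>0$ put $\ell=\log\log(4+\min\{n,LR_2^2/\epsilon\})$. For every $\epsilon>0$ and every $p\in[1,2]$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{main}
\E C_{\rm comp}=\cO\bigg(n\ell+n^{\frac2{p+2}}\Big(\frac{LR_p^2}{\epsilon}\Big)^{\frac p{p+2}}\bigg).
\end{equation}
For every decomposition $x^*=a+b$ it also satisfies
\begin{equation}\label{split}
\E C_{\rm comp}=\cO\bigg(n\ell+\sqrt{\frac{nL\|a\|^2}{\epsilon}}+n^{2/3}\Big(\frac{L\|b\|_1^2}{\epsilon}\Big)^{1/3}\bigg).
\end{equation}
The hidden constants are absolute.
\end{theorem}

For $p=2$ the bound \eqref{main} recovers \eqref{known}. To see when $p=1$ is better, let $k_2=\sqrt{LR_2^2/(n\epsilon)}$ be the number of passes in the second term of \eqref{known}, and let $s=R_1^2/R_2^2$. The number $s$ is at most the number of nonzero entries of $x^*$. Theorem~\ref{thm:comp} replaces $k_2$ by $\min\{k_2,s^{1/3}k_2^{2/3}\}$. By \eqref{split}, a solution that is only close to a sparse vector is charged the Euclidean price on the remainder alone.

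An $\ell_1$ regularizer bounds $R_1$ without any hypothesis on the solution.

\begin{corollary}\label{cor:lasso}
Let $f\ge0$ and $l=\nu\|\cdot\|_1$ with $\nu>0$. Then, in every dimension,
\[
\E C_{\rm comp}=\cO\bigg(n\log\log(n+4)+n^{2/3}\Big(\frac{Lf(0)^2}{\nu^2\epsilon}\Big)^{1/3}\bigg).
\]
\end{corollary}
\begin{proof}
We have $\nu R_1\le F(x^*)\le F(0)=f(0)$. Apply \eqref{main} with $p=1$.
\end{proof}

For logistic regression with unit feature vectors, the test problem of \cite{lgh}, one may take $L=1/4$, and $f(0)=\log2$. The second term is then $\cO(n^{2/3}\nu^{-2/3}\epsilon^{-1/3})$. The same information inserted into \eqref{known} gives $\cO(n^{1/2}\nu^{-1}\epsilon^{-1/2})$.

The next theorem shows that neither exponent in \eqref{main} can be improved.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $p\in[1,2]$, $L,R>0$ and $0<\epsilon\le LR^2/(700n)$, and let $d$ be sufficiently large. Suppose that a randomized IFO method returns an $\epsilon$-accurate point for every instance with $l\equiv0$ that has a solution with $\|x^*\|_p\le R$. Then on one of these instances its expected number of calls is at least
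\[
c\,n^{\frac2{p+2}}\big(LR^2/\epsilon\big)^{\frac p{p+2}}.
\]
\end{theorem}

No span condition and no bound on the query points is imposed. Theorems~\ref{thm:comp} and~\ref{thm:lower} determine the dimension-free complexity up to an absolute constant whenever $LR^2/(n\epsilon)\ge700+(\log\log(n+4))^3$. We make no claim that the term $n\ell$ is necessary.

The lower bound also shows that Theorem~\ref{thm:comp} cannot be obtained by a sharper analysis of the earlier VR methods. Call a method \emph{orthogonally equivariant} if, for $l\equiv0$ and any orthogonal matrix $O$, replacing each $f_i(x)$ by $f_i(O^\top x)$ multiplies its query points and its output by $O$, in distribution. Algorithm~1 of \cite{lgh} has this property for every choice of its parameters. So do the Euclidean versions of Katyusha, Varag, VRADA and RECAPP.

\begin{corollary}\label{cor:sep}
Let $n,L,R,\epsilon,d$ be as in Theorem~\ref{thm:lower} with $p=2$. Suppose that an orthogonally equivariant method returns an $\epsilon$-accurate point whenever $l\equiv0$ and some solution has at most one nonzero entry and satisfies $\|x^*\|_1\le R$. Then on one such instance it makes at least $c\sqrt{nLR^2/\epsilon}$ calls in expectation.
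\end{corollary}
\begin{proof}
Every instance with $\|x^*\|\le R$ can be rotated so that $x^*$ lies on the first coordinate axis. The rotation changes neither the expected error nor the expected cost of the method. Apply Theorem~\ref{thm:lower} with $p=2$.
\end{proof}

On this class of instances, Algorithm~\ref{alg:main} therefore saves a factor of order $(LR^2/(n\epsilon))^{1/6}$ over all these methods, once the second term of \eqref{main} dominates.

\section{Conclusion}\label{sec:con}

The complexity $\sqrt{n/\epsilon}$ of accelerated variance reduction is the case $p=2$ of a family of optimal complexities $n^{2/(p+2)}\epsilon^{-p/(p+2)}$. One method, which knows only $L$, attains all of them up to an additive $\cO(n\log\log n)$. Sampling without replacement makes its lower model exact. The exact model then provides both the cuts that move the momentum point and the scale of the search.

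It remains open whether the same complexity can be reached with randomly timed checkpoint updates and $\widetilde\cO(d)$ arithmetic per component gradient, in the manner of \cite{lgh}.

\appendix

\section{Bounding the Primal-Dual Gap of a Sweep}

Fix the input $(x,w,\lambda)$ of a sweep. Let $P(u)=F(u)+\|u-x\|^2/(2\lambda)$, let $q$ be its minimizer, and put
\[
\sigma^2=\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla f_i(q)\|^2,\qquad
\cG=P(y)-m(x)+\frac\lambda2\|g\|^2.
\]
The quantities $q$ and $\sigma$ are not random. Completing the square gives
\begin{equation}\label{gap}
\cG=[P(y)-P(q)]+[F(q)-m(q)]+\frac1{2\lambda}\|q-x+\lambda g\|^2.
\end{equation}
For independent sampling, a bound of the following type on the first bracket is proved in \cite{recapp}. We need it for the whole gap. To handle the permutation we use the transposition coupling of Nagaraj, Jain and Netrapalli \cite{njn}.

\begin{lemma}\label{lem:gap}
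If $0<\lambda\le\Lambda$, then $\displaystyle\E\cG\le\frac{\|x-q\|^2}{32\lambda}+\frac\lambda\Lambda\cdot\frac{\sigma^2}{128L}$.
\end{lemma}

\begin{proof}
Note that $\eta L\le2^{-11}$. Define
\[
\chi(u)=l(u)-l(q)+\frac{\|u-x\|^2-\|q-x\|^2}{2\lambda}+\ip{\nabla f(q)}{u-q}.
\]
Then $P(u)-P(q)=D(u,q)+\chi(u)$, and $\chi\ge0$ by the optimality of $q$. Define also
\begin{align*}
e_i&=\nabla f_i(q)-\nabla f_i(w)-\nabla f(q)+\nabla f(w),\\
h_t&=\tilde g_t-\nabla f(q)=\nabla f_{\pi(t)}(u_t)-\nabla f_{\pi(t)}(q)+e_{\pi(t)}.
\end{align*}
We have $\sum_ie_i=0$ and $\frac1n\sum_i\|e_i\|^2\le\sigma^2$. Write $\overline\E$ for $\frac1n\sum_{t=1}^n\E$, and introduce the nonnegative numbers
\begin{gather*}
X=\frac{\|x-q\|^2}{2n\eta},\qquad Z=\frac{\E\|u_{n+1}-q\|^2}{2n\eta},\qquad H^2=\overline\E\|h_t\|^2,\\
A_1=\overline\E D_{\pi(t)}(u_t,q),\qquad A_2=\overline\E D_{\pi(t)}(q,u_t),\qquad B_1=\overline\E\chi(u_{t+1}),\\
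B_2=\overline\E\big[l(q)-l(u_{t+1})-\ip{s_t}{q-u_{t+1}}\big],\qquad B_3=\frac{\overline\E\|u_{t+1}-q\|^2}{2\lambda}.
\end{gather*}
Let $S=Z+A_1+A_2+B_1+B_2+B_3$. By \eqref{breg},
\begin{equation}\label{H}
H^2\le2L(A_1+A_2)+2\sigma^2\le2LS+2\sigma^2.
\end{equation}

\emph{Step 1: the coupling.} Fix $t\in[n]$, and draw $j$ uniformly from $[n]$, independently of $\pi$. Let $\pi'$ be $\pi$ with the entries in positions $j$ and $t$ exchanged. Primes denote the run that uses $\pi'$. The permutation $\pi'$ is uniform and independent of $j$. Hence $\pi(t)=\pi'(j)$ is uniform and independent of $\pi'$, and
\begin{equation}\label{indep}
\E\ip{e_{\pi(t)}}{u_t'-q}=0,\qquad \E D_{\pi(t)}(u_t',q)=\E D(u_t,q).
\end{equation}
If $j\ge t$, then $u_t'=u_t$. If $j<t$, then $u_j'=u_j$, and steps $j+1,\dots,t-1$ apply the same nonexpansive maps in both runs. So $\|u_t-u_t'\|\le\eta\|h_j-h_j'\|$ in that case. Averaging over $j$ gives $\E\|u_t-u_t'\|^2\le4\eta^2H^2$. With \eqref{indep} and the Cauchy--Schwarz inequality we get
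\begin{equation}\label{bias}
|\E\ip{e_{\pi(t)}}{u_t-q}|\le2\eta\sigma H\le\eta(\sigma^2+H^2).
\end{equation}
Next, \eqref{breg} and Young's inequality show that
\[
D_i(u',q)=D_i(u,q)+\ip{\nabla f_i(u)-\nabla f_i(q)}{u'-u}+D_i(u',u)\le2D_i(u,q)+L\|u'-u\|^2.
\]
The second identity in \eqref{indep} therefore gives
\begin{equation}\label{value}
\overline\E D(u_t,q)\le2A_1+4L\eta^2H^2.
\end{equation}

\emph{Step 2: a bound on $S$.} Let $v_t=s_t+(u_{t+1}-x)/\lambda+\nabla f(q)$. Then $u_{t+1}-q+\eta v_t=u_t-q-\eta h_t$. Squaring and dropping $\eta^2\|v_t\|^2$ yields
\[
\frac{\|u_{t+1}-q\|^2-\|u_t-q\|^2}{2\eta}+\ip{v_t}{u_{t+1}-q}+\ip{h_t}{u_t-q}\le\frac\eta2\|h_t\|^2.
\]
Expanding the definitions shows that
\[
\overline\E\ip{v_t}{u_{t+1}-q}=B_1+B_2+B_3,\qquad
\overline\E\ip{h_t}{u_t-q}=A_1+A_2+\overline\E\ip{e_{\pi(t)}}{u_t-q}.
\]
Apply $\overline\E$ to the inequality and use \eqref{bias} and \eqref{H}. This gives
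\[
S\le X+\eta\sigma^2+\tfrac32\eta H^2\le X+4\eta\sigma^2+3\eta LS.
\]
Since $3\eta L\le1/5$, we obtain $S\le\frac54X+5\eta\sigma^2$.

\emph{Step 3: the three terms of \eqref{gap}.} We have $\frac1n\E D(u_{n+1},q)\le\eta LZ\le Z$. Jensen's inequality and \eqref{value} thus give
\[
\E[P(y)-P(q)]\le\overline\E D(u_{t+1},q)+B_1\le2A_1+4L\eta^2H^2+Z+B_1.
\]
By the definition of $m$, we have $\E[F(q)-m(q)]=A_2+B_2$. By \eqref{slope}, we have $q-x+\lambda g=q-y+(x-u_{n+1})/64$, so
\[
\frac1{2\lambda}\E\|q-x+\lambda g\|^2\le2B_3+\frac{X+Z}{16}.
\]
Adding the three estimates and using \eqref{H} and $\eta L\le2^{-11}$, we get
\[
\E\cG\le2S+\frac X{16}+4L\eta^2H^2\le3S+\frac X{16}+\eta\sigma^2\le4X+16\eta\sigma^2.
\]
Finally, $4X=\|x-q\|^2/(32\lambda)$ and $16\eta=\lambda/(128L\Lambda)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:good}}

By \eqref{gap} and the strong convexity of $P$,
\begin{equation}\label{gaplow}
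\cG\ge\frac{\|y-q\|^2}{2\lambda}+F(q)-m(q)\ge0.
\end{equation}
In each part we find a constant $E$ and a random variable $B$ such that
\begin{equation}\label{EB}
\E\cG\le E/12\qquad\text{and}\qquad E\le2B+2\cG.
\end{equation}
Markov's inequality then gives $\cG\le E/6$ with probability at least $1/2$. On this event $\cG\le(B+\cG)/3$, that is, $\cG\le B/2$.

(a) Here $x=0$ and $2\lambda_0\le\lambda\le\Lambda$. By \eqref{breg}, the inequality $\chi\ge0$, and the given certificate,
\[
\frac{\sigma^2}{2L}\le D(w,q)\le P(w)-P(q)\le F(w)+\frac{\|w\|^2}{4\lambda_0}-F(q)\le\frac{\|q\|^2}{2\lambda_0}.
\]
Since $\lambda^2=\lambda_0\Lambda$, Lemma~\ref{lem:gap} gives $\E\cG\le(\frac1{32}+\frac1{128})\|q\|^2/\lambda\le\|q\|^2/(24\lambda)$. Together with \eqref{gaplow}, this proves \eqref{EB} for $E=\|q\|^2/(2\lambda)$ and $B=\|y\|^2/(2\lambda)$. The inequality $\cG\le B/2$ is exactly \eqref{cert}.

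(b) Here $\lambda=\Lambda$. Take
\[
E=\frac{\|x-q\|^2}{2\Lambda}+\frac{\sigma^2}{2L},\qquad B=\frac{\|y-x\|^2}{2\Lambda}+F(w)-m(w).
\]
Lemma~\ref{lem:gap} gives $\E\cG\le E/12$. By \eqref{breg} and the definition of $m$, every $u$ satisfies
\[
F(u)-m(u)\ge\frac1{2nL}\sum_{t=1}^n\|\nabla f_{\pi(t)}(u)-\nabla f_{\pi(t)}(u_t)\|^2.
\]
Taking $u=w$ and $u=q$ shows that $\sigma^2/(2L)\le2[F(w)-m(w)]+2[F(q)-m(q)]$. Also $\|x-q\|^2\le2\|y-x\|^2+2\|y-q\|^2$. With \eqref{gaplow}, this proves \eqref{EB}. If $\cG\le B/2$, then
\[
F(y)+\frac\Lambda2\|g\|^2\le m(x)+\frac12[F(w)-m(w)]\le(1-\tau)F(w)+\tau m(z).
\]
The last step uses $m(x)=(1-\tau)m(w)+\tau m(z)$, $m(w)\le F(w)$ and $1-\tau\ge1/2$. \qed

\section{Bounding the Laplace Measure of a Shifted Intersection of Slabs}

We use two classical results.
\begin{itemize}
\item \v{S}id\'ak's inequality \cite{sidak}: a centered Gaussian vector $(Y_1,\dots,Y_N)$ with arbitrary covariance satisfies $\Pb(|Y_j|\le t\text{ for all }j)\ge\prod_j\Pb(|Y_j|\le t)$ for $t>0$.
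\item Gr\"unbaum's inequality for log-concave densities \cite[Lemma 5.12]{lv}: a half-space containing the mean of a log-concave probability density has probability at least $1/e$.
\end{itemize}

\begin{lemma}\label{lem:lap}
Let $\omega_1,\dots,\omega_N\in\R^d$ be unit vectors, and let $\Sigma=\{\xi:|\ip{\omega_j}{\xi}|\le8\text{ for all }j\}$. If $\|v\|_{(k)}\le\sqrt k$, then $\mu_1(v+\Sigma)\ge e^{-k-N/8}$.
\end{lemma}

\begin{proof}
A standard normal variable $\gamma$ satisfies $\Pb(|\gamma|\le s)\ge e^{-2/s^2}$ for all $s>0$. For $s\ge\sqrt2$ this follows from Chebyshev's bound $1-s^{-2}$. For $s\le\sqrt2$, concavity in $s$ gives the lower bound $s/(2\sqrt2)$, which is at least $e^{-2/s^2}$ because $\log(8/s^2)\le4/s^2$.

A vector with law $\mu_1$ can be written as $(\sqrt{V_i}\gamma_i)_{i\le d}$, where the $V_i$ are exponential with mean $2$, the $\gamma_i$ are standard normal, and all are independent. Indeed, each coordinate then has characteristic function $1/(1+t^2)$. Given $V$, the inner product of this vector with $\omega_j$ is a centered Gaussian with variance $W_j=\sum_iV_i\omega_{ji}^2$, and $\E W_j=2$. The inequalities of \v{S}id\'ak and Jensen give
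\[
\mu_1(\Sigma)\ge\E\exp\Big(-\sum_{j=1}^NW_j/32\Big)\ge e^{-N/16}.
\]

Write $v=a+b$ with $\|a\|/\sqrt k+\|b\|_1/k\le1$. Then $\|a\|^2+\|b\|_1\le k$. Let $\varphi$ be the density of $\mu_1$. The triangle inequality gives $\mu_1(v+\Sigma)\ge e^{-\|b\|_1}\mu_1(a+\Sigma)$. The Cauchy--Schwarz inequality and a direct integration give
\[
\mu_1(\Sigma)^2\le\mu_1(a+\Sigma)\int\frac{\varphi(\xi)^2}{\varphi(\xi+a)}\,d\xi
=\mu_1(a+\Sigma)\prod_{i=1}^d\Big(\frac23e^{|a_i|}+\frac13e^{-2|a_i|}\Big).
\]
The function $s\mapsto\log(\frac23e^s+\frac13e^{-2s})$ and its derivative vanish at $0$. For $s\ge0$ its second derivative is $9\vartheta(1-\vartheta)$ with $\vartheta=2e^s/(2e^s+e^{-2s})\ge2/3$, and hence is at most $2$. So the product is at most $e^{\|a\|^2}$. Altogether, $\mu_1(v+\Sigma)\ge e^{-\|b\|_1-\|a\|^2}\mu_1(\Sigma)^2\ge e^{-k-N/8}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:stage}}

\emph{The warm-up.} At initialization $-w/\lambda-\nabla f(0)\in\partial l(w)$. So $M$ is the sum of the linearization of $f$ at $0$ and a linearization of $l$ at $w$, and $M\le F$. The function $M(u)+\|u\|^2/(2\lambda)$ is minimized at $w$. Moreover $M(w)\ge F(w)-\frac L2\|w\|^2$ and $L/2=1/(4\lambda)$. Thus $(w,M)$ is a $\lambda$-certificate, and the acceptance test preserves this property.

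The number $\log_2(\Lambda/\lambda)$ starts below $\log_2n$ and is halved by each good sweep. The warm-up ends once it is at most $2$, which proves the bound on the number of good sweeps. At that point $F(w)\le M(u)+2\|u\|^2/\Lambda$ for all $u$, so $U_1=\emptyset$.

If the algorithm returns, then $F(w)\le F(x^*)+\beta_k\|x^*\|^2$ for every power of two $k$, so $w$ is a solution.

\emph{The scale of a stage.} Let $w_0$, $M_0$ and $U^0$ be the checkpoint, the model and the set $U_k$ at the start of stage $k$. At that time $k\ge2$ and $U_{k/2}=\emptyset$. By \eqref{norms},
\begin{equation}\label{prev}
M_0(u)\ge F(w_0)-8\beta_k\|u\|_{(k)}^2\qquad\text{for all }u.
\end{equation}
In particular $0\notin U^0$. Take $u',u''\in U^0$ with $r'=\|u'\|_{(k)}\le r''=\|u''\|_{(k)}$, and put $u=(1-r'/r'')u'+(r'/r'')u''$. Then $\|u\|_{(k)}\le2r'$. By \eqref{prev} and the convexity of $M_0$,
\[
F(w_0)-32\beta_k(r')^2\le M_0(u)<F(w_0)-\beta_kr'r''.
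\]
Hence $r''<32r'$. It follows that $r>0$ and
\begin{equation}\label{scale}
r\le\|u\|_{(k)}\le32r\qquad\text{for all }u\in U^0.
\end{equation}

Now consider any moment of the stage at which $z$ is about to be computed. The current set $U_k$ is nonempty and contained in $U^0$. Fix a point $u$ in it.

\emph{Sweeps with a cut.} Suppose that $N$ cuts have been made so far in the stage. Let $m_j,g_j,z_j,w_j$ be the data used in the test for the $j$th cut. The model increases and $F(w)$ decreases, so \eqref{scale} gives
\[
m_j(u)\le M(u)<F(w)-\delta\le F(w_j)-\delta\le m_j(z_j)-8\rho\|g_j\|.
\]
Thus $g_j\ne0$ and $\ip{g_j}{u-z_j}<-8\rho\|g_j\|$. Consequently $K\supseteq u+\rho\Sigma$, where $\Sigma$ is the set of Lemma~\ref{lem:lap} for $\omega_j=g_j/\|g_j\|$. By \eqref{scale} we have $\|u/\rho\|_{(k)}\le\sqrt k$, so
\[
\mu_\rho(K)\ge e^{-k-N/8}>0.
\]
By induction, every centroid is therefore defined. Each cut passes through the mean of a log-concave density, so Gr\"unbaum's inequality gives $\mu_\rho(K)\le(1-1/e)^N\le(2/3)^N$. Since $\log(3/2)-1/8>1/4$, we conclude that $N\le4k$.

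\emph{Good sweeps without a cut.} Such a sweep satisfies \eqref{descent} with $\tau=1/k$, and also $m(z)-F(w)<8\rho\|g\|-\delta$. Therefore
\[
F(y)-F(w)<-\frac\delta k+\frac{8\rho\|g\|}k-\frac\Lambda2\|g\|^2\le-\frac\delta k+\frac{32\rho^2}{\Lambda k^2}=-\frac\delta{2k}.
\]
On the other hand, \eqref{prev} and \eqref{scale} show that the current checkpoint satisfies
\[
F(w)>M(u)\ge M_0(u)\ge F(w_0)-2^{13}\delta.
\]
So at most $2^{14}k$ such sweeps have occurred.

Every sweep of the stage is thus preceded by at most $(2^{14}+4)k$ good sweeps of the same stage. The stage contains at most $(2^{14}+4)k+1\le2^{15}k$ good sweeps. \qed

\section{Proof of Theorem~\ref{thm:conv}}

Inequality \eqref{rate} follows from $U_k=\emptyset$, $M\le F$ and $\beta_k=2^{33}L/(nk^2)$. It persists because $F(w)$ does not increase in the main loop.

The first $T_k$ sweeps belong to the warm-up or to the stages $2,4,\dots,k$. By Lemma~\ref{lem:stage}, at most $G_k$ of them are good. The event $\{T_k\ge j\}$ is determined before the $j$th permutation is drawn. By Lemma~\ref{lem:good}, the $j$th sweep is good with conditional probability at least $1/2$. Hence
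\[
G_k\ge\sum_{j\ge1}\Pb(T_k\ge j\text{ and sweep $j$ is good})\ge\frac12\sum_{j\ge1}\Pb(T_k\ge j)=\frac12\E T_k.
\]
Let $Y_J$ be the number of good sweeps among the first $J$. The same conditioning and induction on $J$ give $\E[2^{-Y_J}\mathbf 1\{T_k\ge J\}]\le(3/4)^J$. Since $Y_J\le G_k$ on $\{T_k\ge J\}$, the tail bound follows. \qed

\section{Proof of Theorem~\ref{thm:comp}}

The initialization and each sweep cost $\cO(n)$ calls, and $\ell\ge\log\log4>0$.

Suppose first that $n>2^{18}$ and $LR_2^2/\epsilon\le\sqrt n/2^8$. Then the warm-up is entered, and its first good sweep occurs after at most two sweeps in expectation. That sweep gives a $\lambda$-certificate with $\lambda=\sqrt n/(2^9L)$, so $F(w)-F(x^*)\le R_2^2/(2\lambda)\le\epsilon$. The bound persists, because $\lambda$ increases during the warm-up and $F(w)$ does not increase afterwards. So $\E C_{\rm comp}=\cO(n)$ in this case.

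In all other cases $\log_2\log_2(n+2)=\cO(\ell)$. Let $k$ be the least power of two for which the right side of \eqref{rate}, with $u=x^*$, is at most $\epsilon$. Theorem~\ref{thm:conv} gives $\E C_{\rm comp}=\cO(n\ell+nk)$. By \eqref{norms} and the definition of $\|\cdot\|_{(j)}$, every $j\ge1$ satisfies
\[
\frac{\|x^*\|_{(j)}^2}{j^2}\le\min\Big\{\frac{4R_p^2}{j^{1+2/p}},\ \frac{2\|a\|^2}{j^2}+\frac{2\|b\|_1^2}{j^3}\Big\}.
\]
Therefore
\[
k=\cO\bigg(1+\Big(\frac{LR_p^2}{n\epsilon}\Big)^{\frac p{p+2}}\bigg)
\qquad\text{and}\qquad
k=\cO\bigg(1+\sqrt{\frac{L\|a\|^2}{n\epsilon}}+\Big(\frac{L\|b\|_1^2}{n\epsilon}\Big)^{1/3}\bigg).
\]
These bounds prove \eqref{main} and \eqref{split}. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We split Nesterov's chain among the components, following \cite{ws,hxz}, and smooth by infimal convolution, as in \cite{gn}. A random rotation would destroy the $\ell_p$ bound, so we hide the chain in random coordinates. A threshold proportional to $\|x\|$ keeps it hidden from queries of any size.

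Put
\[
k=\bigg\lfloor\Big(\frac{LR^2}{700n\epsilon}\Big)^{\frac p{p+2}}\bigg\rfloor\ge1,\quad
h=\Big\lfloor\frac n2\Big\rfloor,\quad Q=\Big\lfloor\frac{hk}{16}\Big\rfloor,\quad
\theta=\frac1{\sqrt{27nk^3}},\quad d_0=\Big\lceil\frac{32(Q+1)}{\theta^2}\Big\rceil,
\]
and let $d\ge kd_0$. We show that the method makes more than $hk/128$ calls in expectation on some instance. This proves the theorem, because $h\ge n/3$ and $\lfloor t\rfloor\ge t/2$ for $t\ge1$.

\emph{The instances.} Fix $k$ disjoint blocks of $d_0$ coordinates. Let $c_j$ be uniform in block $j$. Let $I_j$ be uniform in $\{1,\dots,h\}$ for odd $j$, and uniform in $\{h+1,\dots,2h\}$ for even $j$. All these variables are independent. With the convention $x_{c_0}=1$, define for $0\le J\le k$
\begin{align*}
\phi_i^J(x)&=\frac12\sum_{j=1}^k\Big(\max\big\{\mathbf 1\{I_j=i,\ j\le J\}\,(x_{c_{j-1}}-x_{c_j}),\ \theta\|x\|\big\}\Big)^2,\\
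f_i^J(x)&=\min_v\Big\{\phi_i^J(v)+\frac12\|x-v\|^2\Big\}.
\end{align*}
Let $\phi_i=\phi_i^k$ and $f_i=f_i^k$. As a Moreau envelope of a convex function, $f_i$ is convex and $1$-smooth. We rescale at the end.

The function $\sqrt{2\phi_i}$ is Lipschitz with constant $\sqrt{4+k\theta^2}\le\sqrt5$. So $2\phi_i(x)\le6(2\phi_i(v)+\|x-v\|^2)$ for all $v$, and
\begin{equation}\label{sandwich}
\phi_i/6\le f_i\le\phi_i.
\end{equation}
Evaluating at the indicator vector of $\{c_1,\dots,c_k\}$ gives $\inf f\le k^2\theta^2/2=1/(54nk)$. Also $f(x)\ge k\theta^2\|x\|^2/12$. Setting the coordinates outside $\{c_1,\dots,c_k\}$ to zero increases no $\phi_i$, and hence no $f_i$. Therefore $f$ has a minimizer $x^*$ with at most $k$ nonzero entries and $\|x^*\|^2\le6k$. In particular $\|x^*\|_p\le\sqrt6\,k^{1/p}$.

Suppose that $|x_{c_k}|\le\theta\|x\|/2$, and let $t_j=\max\{x_{c_{j-1}}-x_{c_j},\theta\|x\|\}$. Then $\sum_jt_j\ge\max\{1-\theta\|x\|/2,\ \theta\|x\|\}\ge2/3$. By \eqref{sandwich}, $f(x)\ge\frac1{12n}\sum_jt_j^2\ge1/(27nk)$. We have shown that
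\begin{equation}\label{err}
|x_{c_k}|\le\theta\|x\|/2\quad\Longrightarrow\quad f(x)-f(x^*)\ge\frac1{54nk}.
\end{equation}

\emph{A simulated oracle.} Fix the random seed of the method, and run it for at most $Q$ calls against the following oracle. The oracle keeps a counter $J$, initially $0$. On a query $(i,x)$ it first increases $J$ by one if $J<k$ and $i=I_{J+1}$. It then returns $(f_i^J(x),\nabla f_i^J(x))$. If the method is undefined on the answers received, we let it stop and output $0$.

Consider the minimizer $v$ in the definition of $f_i^J(x)$ at a given call, or let $v$ be the output. Say that $v$ is \emph{revealing} if $|v_{c_j}|>\theta\|v\|/2$ for some $j>J$. The event that the counter equals $J$ at this point, and the vector $v$ on that event, are determined by $I_1,\dots,I_k$ and $c_1,\dots,c_J$. Conditionally, each $c_j$ with $j>J$ is therefore uniform in its block. At most $4/\theta^2$ entries of $v$ exceed $\theta\|v\|/2$ in absolute value, and the blocks are disjoint. So $v$ is revealing with probability at most $4/(\theta^2d_0)$. By a union bound over the calls and the output, with probability at least $7/8$ no revealing vector occurs.

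On that event all the simulated answers are the true ones. Indeed, after the counter is updated, either $J=k$ or $I_{J+1}\ne i$, because consecutive $I_j$ differ. So every $j>J$ with $I_j=i$ has $j-1>J$, and then $v_{c_{j-1}}-v_{c_j}\le\theta\|v\|$. Thus $\phi_i(v)=\phi_i^J(v)$. Since $\phi_i\ge\phi_i^J$ everywhere, $v$ is also the minimizer defining $f_i(x)$. The two envelopes have the same value and the same gradient $x-v$.

\emph{The counter moves slowly.} Let $N_j$ be the number of calls needed to move the counter from $j-1$ to $j$, with $N_j=\infty$ if this never happens. Condition on $c_1,\dots,c_k$ and $I_1,\dots,I_{j-1}$. Once the counter equals $j-1$, the method follows a fixed sequence of calls until it queries the index $I_j$. Hence $\Pb(N_j\le h/8)\le1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $k/2$ of the $N_j$ are at most $h/8$. In that case $\sum_jN_j>hk/16\ge Q$, so the counter ends below $k$.

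\emph{Conclusion.} Suppose that the method makes at most $hk/128$ calls in expectation on each instance. Then the true run makes more than $Q$ calls with probability at most $1/8$. So with probability at least $1-\frac18-\frac18-\frac14=\frac12$, over the seed and the instance, the true run coincides with the simulated one, the counter ends below $k$, and the output is not revealing. By \eqref{err}, the expected error is at least $1/(108nk)$.

Finally, replace $f_i(x)$ by $L\zeta^2f_i(x/\zeta)$ with $\zeta=R/(\sqrt6\,k^{1/p})$. Oracle calls to the two families are in one-to-one correspondence. The new components are $L$-smooth, and there is a solution of $\ell_p$ norm at most $R$. On some instance the expected error is at least
\[
\frac{LR^2}{648\,nk^{1+2/p}}>\epsilon.
\]
This contradicts the accuracy of the method. \qed

\end{document}
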